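# A Sharp Smoothness Threshold for Tuning Local Linear Regression in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines when the bandwidth of the local linear estimator of a Banach space-valued mean, or of its Jackknife version, can be selected with asymptotically the same loss as the best bandwidth. For Gaussian errors, the loss $\|\cdot\|^r$ and an estimator of order $\ell$, this is possible above a smoothness threshold and impossible below it. The threshold is $\ell(r-2)/(r-1)$ if $\|\cdot\|^r$ is a polynomial, and $\ell$ otherwise. For means with a Lipschitz second derivative, the local linear estimator can therefore be tuned optimally in every separable Banach space. The Jackknife estimator can be tuned optimally exactly when $\|\cdot\|^r$ is a polynomial of degree two or four. For the mean squared error, this characterizes Hilbert spaces.

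## 1 Introduction

A time series of curves or images can be smoothed without choosing a norm. Kernel estimators are weighted averages of the observations, and they are the same whether the data are viewed in $L^2([0,1])$, $L^1([0,1])$ or $C([0,1])$. The norm enters with the bandwidth, since the best amount of smoothing depends on how the error is measured.

Let $V\neq\{0\}$ be a real separable Banach space, and suppose that we observe

$$X_i=\mu(\tfrac in)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with an unknown mean $\mu:[0,1]\to V$ and centered errors. Heinrichs (2025) studied the local linear estimator, which has order two, and its Jackknife version, which has order four. His assumption that $D^2\mu$ is Lipschitz lies strictly between these orders. In his experiments, the bandwidth is selected by least squares cross-validation, while the $L^1$-norm and the sup norm are also used to measure errors and residuals. We ask for which norms the two estimators can be tuned from the data as well as by an oracle that knows $\mu$.

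For squared loss and scalar data, cross-validation is asymptotically optimal under very weak smoothness assumptions (Stone, 1984; Härdle and Marron, 1985). For the $L^1$-loss in density estimation, plug-in and double kernel methods are asymptotically optimal for sufficiently smooth densities (Hall and Wand, 1988; Devroye, 1989). Without such smoothness, the guarantees for non-quadratic losses hold up to a factor, which is often three (Devroye and Lugosi, 1996; Goldenshluger, 2009; Goldenshluger and Lepski, 2011). Bousquet et al. (2019) showed that three is best possible for selection among arbitrary densities. Their bound does not concern kernel estimators of a fixed function.

A separate literature treats the estimation of $L^r$-norms of a signal, where even integers $r$ play a special role (Lepski et al., 1999; Cai and Low, 2011; Han et al., 2020). We borrow two ideas from it: polynomials can be estimated without bias, and priors with matching moments are hard to distinguish. We are not aware of an earlier result that identifies the smoothness needed for optimal bandwidth selection under a non-quadratic norm loss, even for $V=\mathbb R$.

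In Section 2, we introduce a multilinear form of cross-validation and state the threshold for every norm and every exponent. Section 3 gives the consequences for common function spaces. The proof is in Section 4.

## 2 Methodology

We use the closed form of the local linear estimator, which requires no multiplication in $V$. At design points away from the boundary, it is

$$\hat\mu^{(2)}_h(\tfrac in)=\frac{\sum_jK(\frac j{nh})X_{i+j}}{\sum_jK(\frac j{nh})}.$$

The Jackknife estimator and an auxiliary second Jackknife step are

$$\hat\mu^{(4)}_h=2\hat\mu^{(2)}_{h/\sqrt2}-\hat\mu^{(2)}_h,\qquad \hat\mu^{(6)}_h=\tfrac13\big(4\hat\mu^{(4)}_{h/\sqrt2}-\hat\mu^{(4)}_h\big).$$

Fix $\ell\in\{2,4\}$, and write $\hat\mu_h=\hat\mu_h^{(\ell)}$ and $\eta=n^{-1/(2\ell+1)}$.

Further, fix $r\in[1,\infty)$ and a compact interval $J\subset(0,1)$ of positive length. We write $\operatorname{av}_i$ for the average over all $i$ with $i/n\in J$, and $|f|_n=(\operatorname{av}_i\|f_i\|^r)^{1/r}$. Functions are identified with their values $f_i=f(i/n)$. The loss and the candidate bandwidths are

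$$L_n(h)=|\hat\mu_h-\mu|_n^r,\qquad \mathcal H_n=\tfrac1n\mathbb N\cap[n^{-1/2},n^{-1/10}].$$

For $\beta\ge1$, let $\mathcal C^\beta$ be the space of maps $[0,1]\to V$ with $\lceil\beta\rceil-1$ Fréchet derivatives, the last of which is Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. The class considered by Heinrichs (2025) is $\mathcal C^3$. We call $\mu$ *non-degenerate* if its restriction to $J$ is not a polynomial of degree less than $\ell$.

A *selector* is a sequence of measurable functions $\hat h=\hat h(X_1,\dots,X_n)\in\mathcal H_n$. It is *optimal on* $\mathcal C^\beta$ if

$$\frac{L_n(\hat h)}{\min_{h\in\mathcal H_n}L_n(h)}\to1\quad\text{in probability}$$

for every fixed non-degenerate $\mu\in\mathcal C^\beta$. No uniformity in $\mu$ is required.

**Assumption 1**

1. The kernel $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$.
2. The errors are independent copies of a centered Gaussian vector $G$ whose law has support $V$.

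**Remark 2** The second condition covers Brownian motion in $L^p([0,1])$, $1\le p<\infty$, and in $\{x\in C([0,1]):x(0)=0\}$. Selectors may depend on the law of $G$. Our impossibility result therefore also applies to every class of dependent or non-stationary errors that contains one such sequence. Degenerate means are excluded because the estimator reproduces polynomials of degree less than $\ell$, so that there is no bias to balance.

We say that *the loss is polynomial* if $r$ is an even integer and $\|x\|^r=T(x,\dots,x)$ for a bounded $r$-linear form $T$ on $V$. Define

$$\beta^*=\begin{cases}\ell\,\dfrac{r-2}{r-1}&\text{if the loss is polynomial,}\\[1ex] \ell&\text{otherwise.}\end{cases}$$

For a polynomial loss, we give each argument of $T$ its own validation sample. Let $m=\lceil\log n\rceil+2r$ and $\mathcal D_q=\{i:i\equiv q \bmod m\}$, for $q=1,\dots,r$. Let $\hat\mu_h'$ be the estimator $\hat\mu_h$ computed after replacing $X_i$ by $X_{i+r}$ for all $i\in\bigcup_q\mathcal D_q$. Thus $\hat\mu'_h$ uses no validation data.

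Next, apply the estimator of order $\ell$ with bandwidth $g=\eta^\gamma$ to the subsample $\mathcal D_q$. Let $Y_i^q$ be its value at the first index of $\mathcal D_q$ that is at least $i$. The *multilinear cross-validation* criterion is

$$CV(h)=\operatorname{av}_i\,T\big(\hat\mu'_{h,i}-Y^1_i,\dots,\hat\mu'_{h,i}-Y^r_i\big).$$

It does not involve the law of $G$. We require

$$\max\{1,\ell/\beta\}<\gamma<\ell+\tfrac12,\qquad \gamma(r-2)<r-1. \tag{2}$$

Such a $\gamma$ exists whenever $\beta\ge1$ and $\beta>\beta^*$.

**Theorem 3** *Let $\ell\in\{2,4\}$, $r\ge1$ and $\beta\ge1$, and let Assumption 1 hold.*

*(i) If the loss is polynomial and $\beta>\beta^*$, the minimizer of $CV$ over $\mathcal H_n$, with $\gamma$ as in (2), is optimal on $\mathcal C^\beta$.*

*(ii) If $\beta\ge\ell$, there is an optimal selector on $\mathcal C^\beta$, whatever the norm.*

*(iii) If $\beta<\beta^*$, there is a constant $\Lambda_0>1$ with the following property. For every selector, there is a non-degenerate $\mu\in\mathcal C^\beta$ such that*

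$$\mathbb P\Big(L_n(\hat h)>\Lambda_0\min_{h\in\mathcal H_n}L_n(h)\Big)>\tfrac13\quad\text{for infinitely many }n.$$

The only case left open is $\beta=\beta^*$ for a polynomial loss with $r\ge4$. This value is never an integer, so the classification is complete for integer smoothness. Part (i) extends to independent errors that are neither Gaussian nor identically distributed, see Remark 9. We do not prove the positive parts for serially dependent errors.

## 3 Examples

For $\ell=4$, the possible thresholds are $0,\frac83,\frac{16}5,\frac{24}7,\dots$ and $4$. Exactly two of them are below $3$, which gives the following answer to our question.

**Corollary 4** *Let Assumption 1 hold. On $\mathcal C^3$, the local linear estimator has an optimal selector for every $V$ and $r$. The Jackknife estimator has one if and only if the loss is polynomial and $r\in\{2,4\}$. In particular, for $r=2$ it has one if and only if the norm of $V$ comes from an inner product.*

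Table 1 lists some cases. Up to the boundary region, its first and fourth rows are the MSE and the MAE of Heinrichs (2025).

| Norm | $r$ | $\beta^*$ | Optimal selector on $\mathcal C^3$ |
|---|---|---|---|
| $L^2$ | 2 | $0$ | yes |
| $L^2$ or $L^4$ | 4 | $8/3$ | yes |
| $L^2$ or $L^6$ | 6 | $16/5$ | no |
| $L^1$ | 1 | $4$ | no |
| sup norm, or $L^p$ with $p\ne2$ | 2 | $4$ | no |

*Table 1: Thresholds for the Jackknife estimator.*

In the second row, $g=n^{-0.16}$ satisfies (2). Note that the criterion in Corollary 4 is isometric. An arbitrarily small non-Euclidean perturbation of the norm of $\mathbb R^2$ rules out optimal selection for the Jackknife estimator with $r=2$.

## 4 Proof of Theorem 3

We first collect some notation and four auxiliary results. Write $\|U\|_p=(\mathbb E\|U\|^p)^{1/p}$ for a random element $U$, and $\Delta_vf(x)=f(x+v)-f(x)$. By Fernique's theorem, $\|G\|$ has Gaussian tails.

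At design points in $[2h,1-2h]$, each of the three estimators has the form $\sum_{|j|\le nh}w_h(j)X_{i+j}$. As $nh\to\infty$,

$$\sum_jw_h(j)=1,\qquad w_h(j)=\tfrac1{nh}W(\tfrac j{nh})+O\big((nh)^{-2}\big).$$

Here $W$ is symmetric and Lipschitz, is supported on $[-1,1]$ and has integral one. Its moments of positive degree below the order of the estimator vanish. The constant $\kappa=\frac1{\ell!}\int x^\ell W(x)\,dx$ equals $\frac12\int x^2K$ for $\ell=2$ and $-\frac1{48}\int x^4K$ for $\ell=4$, so $\kappa\ne0$.

The estimation error at $i/n$ is $b_{h,i}+Z_{h,i}$, where $b_{h,i}$ is deterministic, $Z_{h,i}$ is distributed as $\sigma_hG$, and $\sigma_h\sim\|W\|_{L^2}(nh)^{-1/2}$. For fixed Lipschitz $\mu$, a Riemann sum approximation gives

$$b_{h,i}=B_h\mu(\tfrac in)+O(\tfrac1n),\qquad B_h\mu(t)=\int W(x)\big(\mu(t+hx)-\mu(t)\big)\,dx. \tag{3}$$

If $\mu\in\mathcal C^\beta$ and $\beta$ is at most the order of the estimator, Taylor's formula yields

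$$\|B_h\mu(t)\|\le C\,\Theta\, h^\beta, \tag{4}$$

where $\Theta$ is the Hölder constant of the highest derivative.

**Proposition 5** *Let $p\ge2$, $0<s\le r$ and $1\le M\le n$. If the real random variables $U_i$ are centered and $M$-dependent, with $\|U_i\|_p\le a_i^{r-s}$ for numbers $a_i>0$, then*

$$\|\operatorname{av}_iU_i\|_p\le C_p\,(M/n)^{\min\{s/r,1/2\}}\,|a|_n^{r-s}.$$

**Proof** Split the indices into $O(n/M)$ consecutive blocks $I$ of length $\lceil M\rceil$, the last one possibly shorter. Put $\alpha_I=\frac1n\sum_{i\in I}a_i^r$. By Hölder's inequality,

$$\Big\|\frac1n\sum_{i\in I}U_i\Big\|_p\le C(M/n)^{s/r}\alpha_I^{1-s/r}.$$

The sums over the even blocks are independent, and so are those over the odd blocks. By the Marcinkiewicz–Zygmund and Minkowski inequalities,

$$\|\operatorname{av}_iU_i\|_p\le C_p(M/n)^{s/r}\Big(\sum_I\alpha_I^{2-2s/r}\Big)^{1/2}.$$

If $s\le r/2$, the last sum is at most $(\sum_I\alpha_I)^{2-2s/r}$. Otherwise, concavity gives the same bound with the additional factor $C(n/M)^{2s/r-1}$. ∎

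**Proposition 6** *Let $R_n(h)=\mathbb EL_n(h)$.*

*(a) $R_n(h)^{1/r}\ge\max\{|b_h|_n,\sigma_h\|G\|_r\}$.*

*(b) $\max_{h\in\mathcal H_n}|L_n(h)/R_n(h)-1|\to0$ in probability, uniformly over all means $\mu$.*

*(c) If $\mu$ is Lipschitz and non-degenerate, there is $c_\mu>0$ with $\min_{h\in\mathcal H_n}R_n(h)^{1/r}\ge c_\mu\eta^\ell$ for large $n$.*

**Proof** Part (a) follows from the symmetry of $G$, since $2\|b\|$ and $2\|Z\|$ are both at most $\|b+Z\|+\|b-Z\|$.

For (b), use $\big|\|b+Z\|^r-\|b\|^r\big|\le r\|Z\|(\|b\|+\|Z\|)^{r-1}$. The centered summands of $L_n(h)$ thus have $L^p$-norm at most $C_p\sigma_h(\|b_{h,i}\|+\sigma_h)^{r-1}$, and they are $3nh$-dependent. Proposition 5 with $s=1$ and part (a) give

$$\|L_n(h)/R_n(h)-1\|_p\le C_p\,h^{\min\{1/r,1/2\}}.$$

Since $h\le n^{-1/10}$ and $|\mathcal H_n|\le n$, Markov's inequality with large $p$ and a union bound prove (b).

For (c), choose $\phi\in V^*$ and a smooth function $\chi$, supported in the interior of $J$, with $\int(\phi\circ\mu)\chi^{(\ell)}\ne0$. By the symmetry of $W$,

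$$\int\phi(B_h\mu)\,\chi=\int(\phi\circ\mu)\,B_h\chi=\kappa h^\ell\int(\phi\circ\mu)\chi^{(\ell)}+o(h^\ell).$$

By (3), the left-hand side equals $\frac1n\sum_i\phi(b_{h,i})\chi(i/n)+O(1/n)$. Hence $|b_h|_n\ge ch^\ell-C/n$, and (c) follows from (a). ∎

The next result extends the superefficiency phenomenon of Brown et al. (1997) to all separable Banach spaces. A Lipschitz map into $V$ may be nowhere differentiable, and $V$ need not have uniformly bounded finite rank projections. We therefore use a nonlinear estimator.

**Proposition 7** *For $k\in\{2,3,4\}$, there is an estimator $\check\mu$ such that $|\check\mu-\mu|_n=o_{\mathbb P}(n^{-k/(2k+1)})$ for every $\mu\in\mathcal C^k$.*

**Proof** Put $d=n^{-1/(2k+1)}$, and let $\Theta$ be the Lipschitz constant of $D^{k-1}\mu$. For $N\in\mathbb N$, choose a finite-dimensional subspace $E_N$ with $\|\operatorname{dist}(G,E_N)\|_r\le1/N$. Choose finitely many functionals of norm at most one such that the maximum $p_N$ of their absolute values satisfies $p_N\ge\frac12\|\cdot\|$ on $E_N$.

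We use an oversmoothed estimator $S=\hat\mu^{(6)}_{Nd}$ to remove the noise from an undersmoothed estimator $U=\hat\mu^{(6)}_{d/N}$. Let $e_i$ be a measurable minimizer of $p_N(U_i-S_i-e)$ over $e\in E_N$, and set $\check\mu_{N,i}=U_i-e_i$.

Let $e_i'\in E_N$ be a nearest point to $U_i-\mu_i$, at distance $\rho_i$. By the minimality of $e_i$,

$$\|e_i-e_i'\|\le2p_N(e_i-e_i')\le4p_N(U_i-S_i-e_i')\le4\rho_i+4p_N(S_i-\mu_i).$$

Consequently,

$$\|\check\mu_{N,i}-\mu_i\|\le5\|b_{d/N,i}\|+5\operatorname{dist}(Z_{d/N,i},E_N)+4\|Z_{Nd,i}\|+4p_N(b_{Nd,i}).$$

We bound the four terms in $|\cdot|_n$ for fixed $N$. By (3) and (4), the first is at most $C\Theta N^{-k}d^k+O(1/n)$. The second and third have $L^r(\mathbb P)$-norm at most $CN^{-1/2}d^k$. After division by the respective $\sigma_h$, they form $o(n)$-dependent sequences with a fixed marginal law. By Chebyshev's inequality, the same bound, with a larger $C$, holds in $|\cdot|_n$ with probability tending to one.

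For the fourth term, let $f=\phi\circ\mu$ with $\phi\in V^*$. This function is real-valued, so $f^{(k)}$ exists almost everywhere and is bounded. The moments of $W$ of degrees $1,\dots,k$ vanish, and therefore

$$B_hf(t)=\frac{h^k}{(k-1)!}\int W(x)x^k\int_0^1(1-y)^{k-1}\big[f^{(k)}(t+hxy)-f^{(k)}(t)\big]\,dy\,dx.$$

By the continuity of translations, this is $o(h^k)$ in $L^r$ on a neighborhood of $J$. The functions $B_hf$ are uniformly Lipschitz, so passing to the design points costs $O(1/n)$. Hence the fourth term is $o(d^k)$. In summary, for each fixed $N$, with probability tending to one,

$$|\check\mu_N-\mu|_n\le C_1(\Theta+1)N^{-1/2}d^k, \tag{5}$$

where $C_1$ depends neither on $\mu$ nor on $N$.

Next, we estimate $\Theta$. Let $\delta=\lceil n/\log n\rceil/n$. Let $\hat\Theta$ be the maximum of $\delta^{-k}\|\Delta_\delta^k\hat\mu_d^{(6)}(t)\|$ over the design points $t$ with $[t,t+k\delta]\subset[2d,1-2d]$. The uniform error of $\hat\mu_d^{(6)}$ at these points is $O_{\mathbb P}(d^k\sqrt{\log n})=o_{\mathbb P}(\delta^k)$, so we may replace $\hat\mu_d^{(6)}$ by $\mu$. The resulting maximum is at most $\Theta$.

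Conversely, for $0<a<b<1$, a telescoping sum of $(b-a)/\delta+O(1)$ terms $\delta^{1-k}\Delta_\delta^k\mu(t)$ converges to $D^{k-1}\mu(b)-D^{k-1}\mu(a)$. Hence $\hat\Theta\to\Theta$ in probability.

Finally, following the method of Lepski (1991), let $\hat N$ be the largest $N\le\log n$ such that

$$|\check\mu_N-\check\mu_{N'}|_n\le2C_1(\hat\Theta+2)(N')^{-1/2}d^k\quad\text{for all }N'\le N.$$

By (5), for each fixed $N$ we have $\hat N\ge N$ and $|\check\mu_{\hat N}-\mu|_n\le3C_1(\Theta+3)N^{-1/2}d^k$ with probability tending to one. Take $\check\mu=\check\mu_{\hat N}$. ∎

For the lower bound, we use two classical facts.

- Let $H$ be the Cameron–Martin space of $G$. It is continuously embedded in $V$, and dense because $G$ has support $V$. For $x\in H$, the law of $G+x$ has density $\exp(\hat x-\frac12\|x\|_H^2)$ with respect to that of $G$. Here $x\mapsto\hat x$ is a linear isometry into a space of centered Gaussian variables (Bogachev, 1998).
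- A continuous function $f:V\to\mathbb R$ with $\Delta_v^{k+1}f\equiv0$ for all $v\in V$ is a sum of continuous homogeneous polynomials of degree at most $k$ (Mazur and Orlicz, 1934). For $f=\|\cdot\|^r$, homogeneity then implies that the loss is polynomial and $r\le k$.

For $u\in H\setminus\{0\}$ and a centered, finitely supported probability measure $\nu$ on $H$, define

$$f_u(c,z)=\mathbb E\|c^\ell u+c^{-1/2}G-z\|^r,\qquad F_\nu(c)=\Big(\int f_u(c,z)\,\nu(dz)\Big)^{1/r},\qquad c>0.$$

The function $F_\nu$ will be the rescaled error at the rescaled bandwidth $c$, when $\mu$ contains a fast oscillation whose values have distribution $\nu$. By Jensen's inequality and the symmetry of $G$,

$$F_\nu(c)\ge\max\{c^\ell\|u\|,\,c^{-1/2}\|G\|_r\}. \tag{6}$$

**Proposition 8** *Let $k\ge2$ be an integer. Suppose that the loss is not polynomial, or that $r>k$. Then there are $u,\nu_0,\nu_1$ as above and $\Lambda>1$ such that $\nu_0$ and $\nu_1$ agree on all polynomials of degree less than $k$, and*

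$$\max_{j=0,1}\frac{F_{\nu_j}(c)}{\min F_{\nu_j}}\ge\Lambda\quad\text{for all }c>0.$$

**Proof** By the two facts above, there are $x,v\in H$ with $(\Delta_v^{k+1}\|\cdot\|^r)(x)\ne0$. Let $\Psi(y)=\mathbb E\|y+G\|^r$. Since $t^{-r}\Psi(ty)\to\|y\|^r$ as $t\to\infty$, we may rescale $x$ and $v$ so that $\Delta_v^{k+1}\Psi(x)\neq0$. The Cameron–Martin formula shows that $\Psi$ is smooth on $E=\operatorname{span}\{x,v\}$. By the mean value theorem, there is $y\in E$ with

$$\Delta_v^k\,\partial_v\Psi(y)\ne0. \tag{7}$$

By (6), $f_v(\cdot,0)$ has a minimizer $c_0$. It is unique. Indeed, $(a,b)\mapsto\|av+bG\|_r$ is a norm on $\mathbb R^2$ that is invariant under sign changes, and hence monotone on $[0,\infty)^2$. Both $c^\ell$ and $c^{-1/2}$ are strictly convex, so the midpoint of two distinct minimizers would give a smaller value.

Let $u=\pm c_0^{\ell+1/2}v$. From

$$f_u(c,z)=c^{-r/2}\,\Psi\big(c^{\ell+1/2}u-c^{1/2}z\big),$$

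we see that $f_u(\cdot,0)$ has the unique minimizer $1$, for either sign. For $z\in E$, we also obtain

$$\partial_cf_u(1,z)=(\Gamma+\ell\,\partial_u\Psi)(u-z),\qquad\text{where }\Gamma(w)=\tfrac12D\Psi(w)w-\tfrac r2\Psi(w).$$

The function $\Gamma$ does not depend on $u$. By (7), we can thus fix the sign so that $\Delta_v^k(\Gamma+\ell\,\partial_u\Psi)(y)\ne0$.

For $j=0,1$, define the probability measures

$$\pi_j=2^{1-k}\sum_{0\le q\le k,\ q\equiv j\bmod 2}\binom kq\,\delta_{u-y-qv}.$$

Integration against $\pi_0-\pi_1$ is a non-zero multiple of a $k$-th difference. Therefore, $\pi_0$ and $\pi_1$ agree on polynomials of degree less than $k$, and in particular have a common mean $\bar z$. Moreover, $\Xi(c)=\int f_u(c,\cdot)\,d(\pi_0-\pi_1)$ is smooth and satisfies $\Xi'(1)\ne0$.

For $0<\theta<\frac12$, consider the centered measures

$$\nu_j=(1-2\theta)\delta_0+\theta\delta_{-\bar z}+\theta\pi_j.$$

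As $\theta\to0$, both functions $F_{\nu_j}^r$ converge locally uniformly to $f_u(\cdot,0)$. By (6), all their minimizers converge to $1$. Since $F_{\nu_0}^r-F_{\nu_1}^r=\theta\,\Xi$, a common minimizer would be a zero of $\Xi'$, which is impossible for small $\theta$. The maximum in the statement is then continuous and larger than one. It tends to infinity as $c\to0$ or $c\to\infty$, so its infimum exceeds one. ∎

**Proof of Theorem 3 (i)** Fix a non-degenerate $\mu\in\mathcal C^\beta$, and let $e_h=\hat\mu_h'-\mu$. The weights of $\hat\mu'_{h,i}$ and $\hat\mu_{h,i}$ differ in $O(nh/m)$ places, each time by $O(1/(nh))$. Their expectations differ by $O(1/n)$. Thus, for every $p$,

$$\|\hat\mu'_{h,i}-\hat\mu_{h,i}\|_p=O(\sigma_hm^{-1/2}+n^{-1})=o(\sigma_h).$$

It follows that $\mathbb E|e_h|_n^r/R_n(h)\to1$ uniformly in $h$. The proof of Proposition 6 (b) applies to $e_h$ as well, so

$$\max_{h\in\mathcal H_n}\big|\,|e_h|_n^r/R_n(h)-1\big|=o_{\mathbb P}(1). \tag{8}$$

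Put $a_{h,i}=\|e_{h,i}\|+\eta^\ell$. By (8) and Proposition 6 (c), $\max_h|a_h|_n^r/R_n(h)=O_{\mathbb P}(1)$.

Write $Y_i^q=\mu_i+\delta_i^q+N_i^q$, with $\delta^q_i$ deterministic and $N^q_i$ centered. Applying (3) and (4) to the subsample and using (2), we get

$$\max_{i,q}\|\delta_i^q\|=O\big(g^{\min\{\beta,\ell\}}+m/n\big)=o(\eta^\ell),\qquad \|N_i^q\|_p\le C_p\tau,$$

where $\tau^2=m/(ng)=m\,\eta^{2\ell+1-\gamma}$.

The $q$-th argument of $T$ in $CV(h)$ is $(e_{h,i}-\delta_i^q)-N_i^q$. By multilinearity, $CV(h)=\sum_{S\subset\{1,\dots,r\}}A_S(h)$, where $A_S$ has $-N_i^q$ in the places $q\in S$ and $e_{h,i}-\delta_i^q$ in the others. The term with $|S|=r$ does not depend on $h$. Further,

$$\big|A_\emptyset(h)-|e_h|_n^r\big|\le o(\eta^\ell)\,|a_h|_n^{r-1}=o(|a_h|_n^r).$$

Now let $1\le s=|S|\le r-1$, and condition on the observations outside $\bigcup_q\mathcal D_q$. The validation samples are independent, so the summands of $A_S(h)$ are centered. They are $3ng$-dependent and have $L^p$-norm at most $C_p\tau^sa_{h,i}^{r-s}$. Note that $\min\{s/r,1/2\}\ge s/(2r-2)$ and $|a_h|_n\ge\eta^\ell$. By Proposition 5, the conditional $L^p$-norm of $A_S(h)/|a_h|_n^r$ is at most

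$$C_p\big(\tau\eta^{-\ell}g^{1/(2r-2)}\big)^s=C_p\big(m\,\eta^{1-\gamma(r-2)/(r-1)}\big)^{s/2}.$$

By (2), this decays polynomially in $n$. A union bound with large $p$ gives $\max_h|A_S(h)|/R_n(h)=o_{\mathbb P}(1)$.

Hence, up to a term free of $h$, we have $CV(h)=R_n(h)(1+o_{\mathbb P}(1))$ uniformly on $\mathcal H_n$. The claim follows from Proposition 6 (b). ∎

**Remark 9** Part (i) remains true for independent centered errors with $\sup_i\|\varepsilon_i\|_p<\infty$ for all $p$ and $\inf_i\operatorname{Var}\phi(\varepsilon_i)>0$ for some $\phi\in V^*$. Gaussianity was used only for two bounds.

The first is $R_n(h)^{1/r}\ge c\max\{|b_h|_n,\sigma_h\}$, with $\sigma_h^2=\sum_jw_h(j)^2$. It now follows from Jensen's inequality and by applying $\phi$, since $r\ge2$.

The second is $\|Z\|_p\le C_p(\sum_jw_j^2)^{1/2}$ for $Z=\sum_jw_j\varepsilon_j$. It follows by expanding $\mathbb E[T(Z,\dots,Z)^q]$ for $q\in\mathbb N$, since every term in which some index occurs exactly once vanishes.

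**Proof of Theorem 3 (ii)** As in the double kernel method of Devroye (1989), we compare with a better estimator. Take $\check\mu$ from Proposition 7 with $k=\ell$, and let $\hat h$ minimize $|\hat\mu_h-\check\mu|_n$. Then

$$L_n(\hat h)^{1/r}\le\min_{h\in\mathcal H_n}L_n(h)^{1/r}+2|\check\mu-\mu|_n.$$

The last term is $o_{\mathbb P}(\eta^\ell)$, which is negligible by Proposition 6 (b) and (c). ∎

**Proof of Theorem 3 (iii)** If the loss is polynomial, then $1\le\beta<\beta^*$ forces $r\ge4$, and we take $k=r-1$. Otherwise, we take $k$ large. In both cases, Proposition 8 applies and there is a number $\gamma$ with

$$\frac k{k-1}<\gamma<\frac\ell\beta. \tag{9}$$

Let $u,\nu_0,\nu_1,\Lambda$ be as in that proposition, and put $F_j=F_{\nu_j}$ and $\Lambda_0=\Lambda^{r/2}$.

Let $\mathcal X$ be the closure of the $H$-valued $\mathcal C^\ell$-maps in the Banach space of $H$-valued $\mathcal C^\beta$-maps. Fix a selector, and let $P_n(\mu)$ be the probability in (iii). Steps 1 to 3 show that, for all large $n$, a given non-empty open set $O\subset\mathcal X$ contains a mean with $P_n(\mu)>\frac13$.

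*Step 1: two priors.* Choose an $H$-valued $\mathcal C^\ell$-map $\mu_0\in O$, so that $\|B_h\mu_0\|\le C_0h^\ell$. Let $\epsilon>0$ be small, and fix $\lambda>C_0/\epsilon$. Let $Q$ be a $2$-periodic real function of class $\mathcal C^\ell$ with $Q^{(\ell)}(t)=(-1)^{\lfloor t\rfloor}$ almost everywhere. Since $\beta<\ell$, we can fix an integer $N$ so large that

$$\mu_1(t)=\mu_0(t)+\lambda\kappa^{-1}N^{-\ell}Q(Nt)\,u$$

belongs to $O$. Put $s(t)=(-1)^{\lfloor Nt\rfloor}$. Then $B_h(\mu_1-\mu_0)(t)$ equals $\lambda h^\ell s(t)u$ if $t$ has distance more than $h$ from $N^{-1}\mathbb Z$, and it is $O(\lambda h^\ell)$ everywhere.

Define $h_0\asymp\eta$ and $A$ by

$$A=\lambda h_0^\ell=\|W\|_{L^2}(nh_0)^{-1/2}.$$

Divide $[0,1]$ into cells of length $g\sim h_0^\gamma$, with $1/(Ng)\in\mathbb N$. Note that $ng\to\infty$. Let $\psi$ be a smooth $1$-periodic function with values in $[0,1]$ that vanishes near the integers and satisfies $\|1-\psi\|_{L^r([0,1])}\le\epsilon$.

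Under prior $j$, let $\xi$ be a step function whose values on the cells are independent with law $\nu_j$, and set

$$\mu=\mu_1+\zeta,\qquad\zeta(t)=A\,s(t)\,\psi(t/g)\,\xi(t).$$

The norm of $\zeta$ in $\mathcal X$ is $O(Ag^{-\beta})$, which tends to zero by (9). For large $n$, every realization of $\mu$ thus lies in $O$. Let $\bar{\mathbb P}_j$ be the joint law of $\mu$ and the data under prior $j$.

*Step 2: the loss under each prior.* Write $h=ch_0$. By (6), $F_j(c)$ is bounded below by a positive multiple of $1+c^\ell+c^{-1/2}$. The contribution of $\zeta$ to the bias $b_{h,i}$ is

$$\sum_lw_h(l)\zeta_{i+l}-\zeta_i.$$

The first term is always $O(A)$, and hence $o(AF_j(c))$ for $c<1/\log n$. For $c\ge1/\log n$, it is $A$ times a linear combination of the cell values of $\xi$, with squared coefficients summing to $O(g/h)$. These values are independent, centered and bounded in a fixed finite-dimensional space. Since $\gamma>1$, the ratio $g/h$ decays polynomially. By Hoeffding's inequality and a union bound, the first term is $o_{\mathbb P}(A)$, uniformly in $i$ and in these $h$.

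For the second term, $|\zeta-As\xi|_n\le CA(\epsilon+o(1))$. The bias of $\mu_0$ is at most $\epsilon Ac^\ell+O(1/n)$, and the proportion of design points within $h$ of $N^{-1}\mathbb Z$ tends to zero uniformly. Together,

$$\big|b_h-As\,(c^\ell u-\xi)\big|_n\le\big(C\epsilon+o_{\mathbb P}(1)\big)AF_j(c)$$

uniformly on $\mathcal H_n$, where $C$ does not depend on $\epsilon$, $\lambda$ or $\mu_0$.

Further, $\sigma_h\sim Ac^{-1/2}$ uniformly, and the sign $s$ does not affect the risk because $G$ is symmetric. The empirical frequencies of the finitely many values of $\xi_i$ converge in probability to their $\nu_j$-probabilities. By Minkowski's inequality, $R_n(h)^{1/r}/(AF_j(c))$ is therefore uniformly within $C\epsilon+o_{\mathbb P}(1)$ of one. We fix $\epsilon$ small and apply Proposition 6 (b) conditionally on $\mu$. With $\bar{\mathbb P}_j$-probability tending to one,

$$\Lambda^{-1/5}\le\frac{L_n(h)^{1/r}}{AF_j(h/h_0)}\le\Lambda^{1/5}\quad\text{for all }h\in\mathcal H_n. \tag{10}$$

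*Step 3: the priors cannot be distinguished.* After subtracting $\mu_1$, the observations in a cell are $\varepsilon_i+\alpha_iz$, where $z$ has law $\nu_j$. The numbers $\alpha_i$ are known and satisfy

$$\omega:=\sum_i\alpha_i^2\le A^2(ng+1)=O(g/h_0).$$

Given $z$, the density of these observations with respect to the law of the errors is

$$q_z=\exp\Big(\sum_i\alpha_i\hat z(\varepsilon_i)-\tfrac\omega2\|z\|_H^2\Big),$$

and $\mathbb E\,q_zq_{z'}=e^{\omega\langle z,z'\rangle_H}$. Since $\nu_1$ is centered, Jensen's inequality gives $\int q_z\,\nu_1(dz)\ge e^{-C\omega}$. The $\chi^2$-divergence between the two mixtures in one cell is thus at most

$$e^{C\omega}\iint e^{\omega\langle z,z'\rangle_H}\,(\nu_0-\nu_1)(dz)\,(\nu_0-\nu_1)(dz')=O(\omega^k),$$

because the terms of degree less than $k$ in the exponential series integrate to zero.

The $1/g$ cells are independent, and $g^{-1}(g/h_0)^k\to0$ by (9). Hence the total variation distance between the two laws of the data tends to zero.

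The events $\mathcal E_j=\{F_j(\hat h/h_0)\ge\Lambda\min F_j\}$ depend only on the data, and by Proposition 8 at least one of them occurs. So $\bar{\mathbb P}_j(\mathcal E_j)\ge\frac12-o(1)$ for some $j=j(n)$. The grid $\mathcal H_n/h_0$ becomes dense in $(0,\infty)$. On $\mathcal E_j$, (10) therefore implies

$$\frac{L_n(\hat h)}{\min_hL_n(h)}\ge(1-o(1))\,\Lambda^{3r/5}>\Lambda_0.$$

For large $n$, some realization $\mu\in O$ of prior $j$ consequently has $P_n(\mu)>\frac13$.

*Step 4: a fixed mean.* The function $P_n$ is lower semicontinuous on $\mathcal X$. Indeed, convergence in $\mathcal X$ implies convergence of the laws of the data in total variation, by the Cameron–Martin formula. For fixed data, it also implies convergence of all losses, so Fatou's lemma applies to the strict inequality that defines $P_n$.

For every $n_0$, the set $\bigcup_{n\ge n_0}\{P_n>\frac13\}$ is thus open, and it is dense by Steps 1 to 3. The non-degenerate means also form an open dense set, being the complement of a proper closed subspace. By Baire's theorem, these countably many sets have a common element $\mu\in\mathcal X\subset\mathcal C^\beta$. ∎
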